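# Information Source Localization after Saturation with One Passive Protector and Added Relays

Claude

*Autonomous unpublished manuscript*

**Abstract:** A passive protector is a node that starts to spread anti-information once the original information reaches it. Choi, Moon, Shin and Yi showed that it does not improve maximum likelihood source detection on infinite regular trees. We keep their dynamics (exponential delays, equal rates) and study the final snapshot of a finite network, which is uninformative without a protector. First, take a $d$-regular network, $d\ge3$, with $n$ nodes and logarithmic diameter, in which almost all balls of some radius $\rho_n\gg\ln\ln n$ are trees. We attach $o(n)$ relay nodes, one of them a passive protector, so that a uniformly random source is detected with probability tending to the Shah–Zaman constant $\pi_d$. No design with $o(n)$ new edges and protectors has a larger limit. Second, every connected bounded-degree network has a bounded-degree extension of linear size in which one passive protector identifies any source among the original nodes with probability at least $1-\varepsilon$, for any fixed $\varepsilon>0$. Linearly many changes are necessary for binary trees. Third, if degrees are bounded and most balls grow superlinearly, boundedly many randomly placed protectors cannot raise a vanishing detection probability to a constant.

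**Index Terms:** Information source localization, passive protector, SI model, first-passage percolation.

## I. INTRODUCTION

A rumor, a worm or a disease is often investigated only after it has run its course. By then it may have reached the whole network, and the set of reached nodes says nothing about its origin. Much of the theory of source detection avoids this difficulty by working on infinite trees. On the $d$-regular tree, Shah and Zaman [2], [3] showed that the Maximum Likelihood Estimator (MLE) finds the source of a Susceptible-Infected (SI) diffusion with a limiting probability $\pi_d$. Here $\pi_3=1/4$, and $\pi_d\to1-\ln2$ as $d\to\infty$.

Choi, Moon, Shin and Yi [1] asked whether a *passive protector* helps. They showed that it leaves $\pi_d$ unchanged, and obtained gains by assuming a prior on the distance between the source and the protector.

In this paper, we ask what a single passive protector can achieve in a finite network without a distance prior. It starts late, has bounded degree, and is no faster than the original information. Nevertheless, if relay nodes may be added, it can preserve the identity of the source permanently. Our contributions are the following.

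1) First, we consider $d$-regular networks of logarithmic diameter that are tree-like to a radius $\rho_n\gg\ln\ln n$ around almost all nodes. With $o(n)$ relays, one protector raises the probability of detecting a uniform source from the final snapshot from about $1/n$ to $\pi_d-o(1)$. This limit is optimal among all designs with $o(n)$ new edges and protectors (Theorem 1).

2) Second, we consider any connected bounded-degree network and any set $U$ of suspects. For fixed $\varepsilon>0$, one protector and $O(|U|)$ relays identify every source in $U$ with probability at least $1-\varepsilon$, and degrees stay bounded. On binary trees with all nodes suspect, linearly many nodes must be modified (Theorem 2).

3) Finally, we show that the position of the protector is essential. In bounded-degree networks where most balls grow superlinearly, a fixed number of randomly placed protectors cannot turn a vanishing detection probability into a constant. If such a network is vertex-transitive and the source is uniform, no placement can (Theorem 3).

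The constructions use anti-information as a recording device. When the two kinds of information enter a long path from opposite ends, their meeting point is a permanent, noisy record of the difference between the entry times. One protector can feed many such paths, and averaging removes the noise.

**Related work.** The closest work is [1], whose model we use. Suspect sets were studied in [4], and confidence sets on regular trees in [5], [6]. These methods use the shape of an unsaturated infected set. Pinto, Thiran and Vetterli [7] instead locate the source from timestamps reported by many observers. Our estimators receive no timestamps and recover averages of them from node states. Two-type growth was studied by Häggström and Pemantle [8], and with dormant seeds by Sidoravicius and Stauffer [9]. The last step of our estimator for Theorem 1 is a noisy form of the additive martingale of a branching random walk [10].

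Theorem 3 is related to the highways and byways problem of first-passage percolation. On $\mathbb Z^2$, Ahlberg, Hanson and Hoffman [11] proved that highways have density zero, and Dembin, Elboim and Peled [12] gave a rate under further assumptions. Brito, Damron and Hanson [13] proved that backward clusters in geodesic graphs on $\mathbb Z^d$ are finite. Our proof borrows the idea of creating and counting branch points from Burton and Keane [14] (see also [13], [15]), but needs no lattice structure or translation invariance.

## II. SYSTEM MODEL

### A. Information Spreading Model

Let $G=(V,E)$ be a finite connected graph, and let $B(x,R)$ be the ball of graph radius $R$ around $x$. All paths are self-avoiding. The edges carry independent exponential delays $w_e$ of mean one, and the weight of a path is the sum of its delays.

Node $x$ is reached at time $\tau_x$, the least weight of a path from the source $v^*$ to $x$. The minimizing paths, or *geodesics*, are almost surely unique and form the *infection tree*. Let $D(x)$ be the set of descendants of $x$ in this tree, including $x$.

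A passive protector $p^*$ is dormant until it is reached. It then spreads anti-information at the same rate as the original information, and every node keeps what it receives first. Thus the nodes of $D(p^*)$ become *protected* and all others become *infected*. For a set $\mathcal P$ of protectors, the protected nodes are those of $\bigcup_{p\in\mathcal P}D(p)$.

An *extension* of a graph $H$ is a connected graph obtained by adding edges and nodes. We call $H$ the *host* and the new nodes *relays*. Relays follow the same dynamics as all other nodes.

A sum $S_j$ of $j$ independent delays satisfies
$$P(S_j\le t)\le \frac{t^j}{j!}\le\Big(\frac{et}{j}\Big)^j,\qquad P(S_j\ge t)\le2^je^{-t/2}.\tag{1}$$
Hence, if degrees are at most $\Delta$ and $\kappa=1/(2e\Delta)$, then for every node $v$,
$$P(\text{some path from }v\text{ with }j\ge j_0\text{ edges has weight}\le\kappa j)\le2^{1-j_0}.\tag{2}$$

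### B. Source Estimators and Detection Probability

The *$K$-snapshot* is the set of the first $K$ nodes reached, together with their states. The *final snapshot* has $K=|V|$. An estimator sees $G$, $\mathcal P$ and one snapshot, and may be randomized.

For a given prior on $v^*$, let $\pi(G,\mathcal P,K)$ be the largest probability that an estimator outputs $v^*$. Under the uniform prior it is attained by the MLE, and $\pi(G,\emptyset,|V|)=1/|V|$.

**Lemma 1** ([3], [4]): Let $d\ge3$, and let $\pi_{d,k}$ be the detection probability of the MLE for the $k$-snapshot of the infinite $d$-regular tree, without protectors and with ties broken uniformly. Then
$$\lim_{k\to\infty}\pi_{d,k}=\pi_d:=1-d\Big(1-I_{1/2}\Big(\tfrac1{d-2},\tfrac{d-1}{d-2}\Big)\Big),$$
where $I_x(\alpha,\beta)$ is the distribution function of the $\mathrm{Beta}(\alpha,\beta)$ law.

**Lemma 2:** If $K\le K'$, every estimator for the $K'$-snapshot can be simulated from the $K$-snapshot. In particular, $\pi(G,\mathcal P,K)$ is nonincreasing in $K$.

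*Proof.* By memorylessness, the next snapshot is obtained by choosing a uniform edge leaving the reached set. The new node inherits the state of the other endpoint, unless it is a protector. This rule does not involve $v^*$. ∎

## III. MAIN RESULT: DETECTION PROBABILITY

### A. Locally Tree-Like Networks

**Theorem 1:** Fix $d\ge3$. Let $H_n$ be connected $d$-regular graphs with $n\to\infty$ nodes and diameter $O(\ln n)$. Suppose that $B(v,\rho_n)$ induces a tree for all but $o(n)$ nodes $v$, where $\rho_n/\ln\ln n\to\infty$. In both statements below, the source is uniform on all nodes of $G_n$.

(i) For large $n$, there is an extension $G_n$ of $H_n$ with degrees at most $d+2$ and at most $ne^{-c\rho_n}$ relays, where $c=c(d)>0$, and a relay $p^*$ such that
$$\pi(G_n,\{p^*\},K_n)\to\pi_d$$
for every sequence $K_n\to\infty$ of snapshot sizes, including the final snapshot.

(ii) For any extensions $G_n$ with $o(n)$ new edges, any sets $\mathcal P_n$ of $o(n)$ protectors, and any $K_n\to\infty$, we have $\limsup_n\pi(G_n,\mathcal P_n,K_n)\le\pi_d$.

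Part (ii) is the finite counterpart of the negative result of [1]: protectors cannot improve on the tree value. Part (i) shows that one protector prevents the entire loss caused by saturation. With high probability, the construction leaves the infection time of every host node unchanged, and only relays become protected.

### B. Arbitrary Networks

**Theorem 2:** (i) For every $\Delta$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $H$ be a finite connected graph with degrees at most $\Delta$, and let $U$ be a nonempty set of its nodes. There is an extension with at most $C|U|$ relays, degrees at most $C$ and one passive protector, together with an estimator for its final snapshot, such that every source $v\in U$ is detected with probability at least $1-\varepsilon$.

(ii) Let $H$ be a complete binary tree with $n$ nodes, and let the source be uniform on $H$. Take any extension and any set of protectors. If $J\ge1$ nodes of $H$ are protectors or endpoints of new edges, then the detection probability from the final snapshot is at most $3(J/n)(3+\log_2(n/J))$.

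We make three comments on Theorem 2.

(a) Part (i) needs no prior, and $U$ may be the whole host. Without the protector, the final snapshot gives worst-case detection probability at most $1/|U|$.

(b) Here the relays also carry the original information, so they change the diffusion in $H$. They are numerous and are not suspects, so the bound of Theorem 1(ii) does not apply.

(c) Taking $|U|=\lceil\gamma n\rceil$ for a fixed $\gamma\in(0,1)$ gives a detection probability bounded away from zero with $O(\gamma n)$ relays. This holds even if the source is uniform on the whole extension.

### C. Typical Protector Positions

For an integer $R\ge1$ and $\eta\in(0,1)$, call an $n$-node graph *$(R,\eta)$-thick* if all but at most $\eta n$ nodes $x$ satisfy $|B(x,R)|\ge R/\eta$. Call a sequence of graphs *thick* if, for every $\eta$, there is an $R$ such that its members are eventually $(R,\eta)$-thick.

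**Theorem 3:** For every $\Delta\ge2$ there is a constant $C$ with the following property. Let $G$ be connected and $(R,\eta)$-thick, with degrees at most $\Delta$. Fix any prior and any $K$. Place $k$ protectors uniformly and independently of each other and of the diffusion. Then, for every integer $h\ge1$,
$$E\,\pi(G,\mathcal P,K)\le\Delta^{2hk}\,\pi(G,\emptyset,K)+k\Big(C\eta+\frac{e^{CR^2}}h\Big).\tag{3}$$
If $G$ is vertex-transitive and the prior is uniform, the same bound holds for every set of $k$ positions.

Consider a thick sequence with bounded degrees, and fix $k$. Then $\pi(G_n,\emptyset,K_n)\to0$ implies $E\,\pi(G_n,\mathcal P,K_n)\to0$. To see this, let $n\to\infty$, then $h\to\infty$, and then $\eta\to0$ in (3).

## IV. PROOF OF THEOREMS

### A. Proof of Theorem 1

We first state two lemmas, which are proved in Section V. For a set $Q$ of nodes, write $\bar\tau(Q)=|Q|^{-1}\sum_{x\in Q}\tau_x$.

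**Recorder.** One protector can record many average infection times, up to a common shift.

**Lemma 3:** For every $c_0$, the following holds for all large $N$. Let $F$ be a finite connected graph. Let $X$ be a set of $N$ nodes at pairwise distance at most $c_0\ln N$, and let $U$ be a set of at most $N$ nodes. Let $\mathcal Q$ be a nonempty family of at most $N^2$ subsets of $X$, each of size at least $q\ge(\ln N)^{10}$.

Then $F$ has an extension with at most $3N(\ln N)^9/q$ relays, one of them a protector, in which relays have degree at most three and nodes of $F$ gain at most two edges. Moreover, there are functions $\hat\tau(Q)$ of the final snapshot such that, for every source in $U$, the following hold with probability at least $1-1/N$:

- All nodes of $F$ are infected, at the same times $\tau_x$ as in $F$ alone.
- For some real $\sigma$,
$$|\hat\tau(Q)-(\bar\tau(Q)-\sigma)|\le(\ln N)^{-1/2}\quad\text{for all }Q\in\mathcal Q.\tag{4}$$

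**Probes.** A *probe* of depth $r$ and width $m\ge3$ at $u$ is a subtree $\mathcal T_u$ of $F$, rooted at $u$, whose leaves all have depth $r$. The root has $m$ children, every other inner node has at least two, and nodes of equal depth have equally many children. Thus there are $n_i\ge m2^{i-1}$ edges at depth $i$. Let $Q_u$ be the set of leaves, and put
$$A(u)=\bar\tau(Q_u)-r,\qquad \xi_u=\sum_{i=1}^r\frac1{n_i}\sum_{e\text{ at depth }i}(w_e-1).$$
We have $\sum_i1/n_i\le2/m$, and $Ee^{-\lambda(w_e-1)}=e^\lambda/(1+\lambda)\le e^{\lambda^2/2}$ for $\lambda\ge0$. Therefore
$$E\xi_u^2\le2/m,\qquad P(\xi_u\le-t)\le e^{-mt^2/4}\quad(t\ge0).\tag{5}$$

**Lemma 4:** For every $\Delta$ there is an integer $C_*(\Delta)\ge3$ with the following property. Let $F$ have degrees at most $\Delta$, let $v$ be the source, and take a family of probes of depth $r$, one of them at $v$. Let $\rho\ge C_*r$, and suppose that every probe edge inside $B(v,\rho)$ is a bridge of the subgraph induced by $B(v,\rho)$. Then, with probability at least $1-2^{2-r}$, the geodesics to all nodes of $B(v,2r)$ stay in $B(v,\rho)$, and
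$$A(v)=\xi_v,\qquad A(u)\ge\min\{r,\ \xi_u+\tau_u/3\}\quad\text{for every probe }\mathcal T_u.\tag{6}$$

**Proof of (ii).** Fix $k$. For all but $o(n)$ nodes $v$ of $G_n$, the ball $B(v,k)$ is a tree of $H_n$ containing no protector and no endpoint of a new edge. For such a source, the law of the $k$-snapshot and all its likelihoods are the same as on the infinite tree. Hence $\pi(G_n,\mathcal P_n,k)\to\pi_{d,k}$. Lemma 2 bounds the upper limit in (ii) by $\pi_{d,k}$. Now let $k\to\infty$ and use Lemma 1.

**Proof of (i).** Put $r=\lfloor\rho_n/C_*(d)\rfloor$, $b=d-1$, $\theta=d-2$ and $a=1/\theta$. Whenever $B(u,r)$ induces a tree, use that tree as a probe of width $d$. Whenever $B(z,2r)$ induces a tree and $1\le\operatorname{dist}(z,x)\le r$, let $Q(z,x)$ be the set of $b^r$ nodes lying $r$ steps beyond $x$ as seen from $z$.

Apply Lemma 3 to the sets $Q_u$ and $Q(z,x)$, with $F=H_n$, $X=U=V(H_n)$ and $q=2^r$. Since $r/\ln\ln n\to\infty$, the lemma applies and adds at most $n2^{-r/2}$ relays for large $n$. By (ii) and Lemma 2, it remains to show that the lower limit for the final snapshot is at least $\pi_d$.

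Fix a source $v$ such that $B(v,\rho_n)$ is a tree. All estimates below are uniform in such $v$. The conclusions of Lemmas 3 and 4 hold with probability $1-o(1)$.

*Step 1: finding a node near the source.* Let $\hat u$ minimize $\hat\tau(Q_u)$. By (4) and (6), $A(\hat u)\le\xi_v+1$.

Fix $R_0$, and put $\kappa=1/(2ed)$. By (2) and (5), outside an event of probability at most
$$2^{1-R_0}+\sum_{j\ge R_0}d^je^{-\kappa^2j^2/48},$$
every probe root $u$ at distance $j\ge R_0$ from $v$ has $\tau_u\ge\kappa j$ and $\xi_u\ge-\kappa j/6$. For large $n$, (6) then gives $A(u)\ge\kappa R_0/6$ for all these $u$. Since $E\xi_v^2\le1$,
$$\lim_{R_0\to\infty}\limsup_{n\to\infty}P(\operatorname{dist}(\hat u,v)>R_0)=0.\tag{7}$$

*Step 2: the estimator.* Fix $R>R_0$. Given a node $z$, assign to each $x$ at distance $R$ from $z$ the mass
$$\exp\{-\theta\,\hat\tau(Q(z,x))\}.$$
Call a node *balanced* if, after its removal from the tree $B(z,R)$, every component has less than half of the total mass. There is at most one balanced node: for two distinct nodes, the component of each that contains the other together cover the tree.

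The estimator takes $z=\hat u$ and outputs the balanced node. If this is not defined, it outputs an arbitrary node.

*Step 3: comparison with Gamma variables.* Root $B(v,\rho_n)$ at $v$. Let $|x|$ be the depth of $x$, and let $t_x$ be the weight of the tree path to $x$. On the event of Lemma 4, $\tau_x=t_x$ throughout $B(v,2r)$.

Attach auxiliary independent $\mathrm{Gamma}(1+a)$ variables $\Gamma_x$ to the nodes of depth $R+R_0$. For $1\le|x|<R+R_0$, and for the neighbors $x_1,\dots,x_d$ of $v$, define
$$\Gamma_x=\sum_{y\text{ child of }x}e^{-\theta w_{xy}}\Gamma_y,\qquad W_i=e^{-\theta w_{vx_i}}\Gamma_{x_i}.$$
The variable $e^{-\theta w_e}$ is $\mathrm{Beta}(a,1)$, and its product with an independent $\mathrm{Gamma}(1+a)$ variable is $\mathrm{Gamma}(a)$. Since $ba=1+a$, every $\Gamma_x$ is $\mathrm{Gamma}(1+a)$, and the $W_i$ are independent $\mathrm{Gamma}(a)$ variables. Each ratio $W_i/\sum_jW_j$ is $\mathrm{Beta}(a,ba)$, and at most one ratio exceeds $1/2$. Hence
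$$P\Big(\max_iW_i<\tfrac12\sum_jW_j\Big)=\pi_d.\tag{8}$$

Fix $z\in B(v,R_0)$, and let $\Sigma_i$ be the set of nodes in the branch of $x_i$ at distance $R$ from $z$. Every path from $v$ through $x_i$ to depth $R+R_0$ meets $\Sigma_i$ exactly once, at depth at least $R-R_0$. Consequently,
$$W_i=\sum_{x\in\Sigma_i}e^{-\theta t_x}\Gamma_x,\qquad\sum_{x\in\Sigma_i}b^{-|x|}=1/b.$$

For $x\in\Sigma_i$, the set $Q(z,x)$ is the $r$-th generation below $x$. The average of $t_y$ over this set is $t_x+r+\zeta_x$, where $\zeta_x$ is defined like $\xi_u$ from the $r$ levels below $x$, with $n_i=b^i$. The $\zeta_x$ are identically distributed. Jensen's inequality gives $\mu:=Ee^{-\theta\zeta_x}\ge1$, and the bound preceding (5) gives $Ee^{-2\theta\zeta_x}\le e^{2\theta^2}$. Put
$$M_i(z)=\frac{1+a}{\mu}\sum_{x\in\Sigma_i}e^{-\theta t_x}e^{-\theta\zeta_x}.$$

The variables $(1+a)e^{-\theta\zeta_x}/\mu-\Gamma_x$, $x\in\Sigma_i$, have mean zero and second moments at most a constant $C_d$. They depend on disjoint subtrees, so they are independent of each other and of $(t_x)_{x\in\Sigma_i}$. Therefore
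$$E(M_i(z)-W_i)^2\le C_d\sum_{x\in\Sigma_i}(1+2\theta)^{-|x|}\le C_d\Big(\frac{1+\theta}{1+2\theta}\Big)^{R-R_0}.\tag{9}$$

By (4), the estimator's mass in branch $i$ is $(1+o(1))M_i(z)$ times a factor common to all branches. The number of nodes $z\in B(v,R_0)$ does not depend on $R$ or $n$, and neither does the law of $(W_i)$. So (8) and (9) show that $v$ is balanced for all these $z$ simultaneously with probability at least $\pi_d-o(1)$, as $n\to\infty$ and then $R\to\infty$. Letting $R_0\to\infty$ and using (7) completes the proof. ∎

### B. Proof of Theorem 2

**Construction.** Put $\Lambda=2(\Delta+7)$ and $\delta=\varepsilon/(8e\Lambda)$. Choose $m\ge3$ so large that
$$\sum_{j\ge1}\Lambda^je^{-m\delta^2j^2/144}+\frac{288}{m\delta^2}\le\frac\varepsilon4.\tag{10}$$

For each large prime $\ell\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [16] give a connected 6-regular graph with $\Theta(\ell^3)$ nodes whose girth and diameter are $\Theta(\ln\ell)$. Consecutive such primes have bounded ratio. Hence, for a large constant $C_0=C_0(\Delta,\varepsilon)$, we may choose such a graph $X$ with $N$ nodes, where $C_0|U|\le N=O(C_0|U|)$. Put
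$$\Delta'=\Delta+m+7,\qquad r=\lceil10\log_2\ln N\rceil,\qquad\rho=C_*(\Delta')r.$$

Join each $u\in U$ by $m$ edges, called *links*, to nodes of $X$, called *ports*. Add the links one at a time. Require each new port to be at distance at least $m$ in $X$ from all earlier ports, and at distance more than $2\rho$ from $u$ in the graph built so far. These conditions exclude at most
$$m6^m|U|+(\Delta')^{2\rho+1}$$
nodes. The second term is polylogarithmic in $N$, so the total is less than $N$ when $C_0$ is large. Call the resulting graph $F$. Its degrees are at most $\Delta'$.

A cycle containing a link has more than $2\rho+1$ edges, as one sees from its last-added link. For large $C_0$, the same holds for cycles within $X$. An edge on a cycle inside $B(v,\rho)$ also lies on a fundamental cycle of a breadth-first tree from $v$, and that cycle has at most $2\rho+1$ edges. Thus all links and edges of $X$ inside any ball $B(v,\rho)$ are bridges of that ball.

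The links at $u$, together with the balls of radius $r-1$ in $X$ around their ports, form a probe of width $m$ and depth $r$. These probes satisfy the hypothesis of Lemma 4 for every source in $U$.

Apply Lemma 3 to the sets $Q_u$, $u\in U$, with $q=2^r$. There are at most $2N$ relays in total, and degrees are at most $\Delta'+2$. The estimator outputs the $u\in U$ that minimizes $\hat\tau(Q_u)$.

**Proof of (i).** Fix a source $v\in U$, and consider a path in $F$ with $j$ edges from $v$ to a host node. Each visit to $X$ joins two distinct ports, so there are at most $j/m$ visits. Apart from the choice of the link that begins each visit, every step has at most $\Delta+7$ options. The number of these paths is therefore at most
$$(\Delta+7)^jm^{j/m}\le\Lambda^j.$$
This bound is independent of $m$. It also bounds the number of host nodes at distance $j$ from $v$ in $F$.

By (1), except with probability $\sum_{j\ge1}(e\Lambda\delta)^j\le\varepsilon/4$, every host node $u$ at distance $j$ from $v$ has $\tau_u\ge\delta j$. By (5) and (10), except with probability $\varepsilon/4$, we have $\xi_v<\delta/12$, and $\xi_u\ge-\delta j/6$ for every $u\in U$ at distance $j\ge1$. Then (6) gives
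$$A(v)<\delta/12,\qquad A(u)\ge\delta/6\quad(u\in U\setminus\{v\}).$$
For large $C_0$, the error in (4) is less than $\delta/24$, so the estimator outputs $v$. The total failure probability is at most $\varepsilon/2+2^{2-r}+1/N\le\varepsilon$.

**Proof of (ii).** Let $S$ be the union of the paths in $H$ from the root to the $J$ modified nodes. It has at most $\min\{2^i,J\}$ nodes at depth $i$, so $|S|\le J(3+\log_2(n/J))$.

The graph $H-S$ has at most $2|S|$ components. Each contains no protector and is joined to the rest of the extension by a single edge. If the source lies in a component, that whole component ends up infected, and the states outside do not depend on which of its nodes was the source.

Thus the host nodes fall into at most $3|S|$ classes, within each of which the final snapshot has the same law. The success probabilities of any estimator sum to at most one over a class. Hence the detection probability is at most $3|S|/n$. ∎

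### C. Proof of Theorem 3

The main step is that few nodes have many descendants.

**Lemma 5:** Let $G$ be a connected $(R,\eta)$-thick graph with $n$ nodes and degrees at most $\Delta$. For every source and every $h\ge1$,
$$\frac1n\sum_xP(|D(x)|\ge h)\le C\eta+\frac{e^{CR^2}}h,\qquad C=C(\Delta).$$

Fix the positions $p_1,\dots,p_k$. Let $S$ be the set of the first $K$ nodes reached, which does not depend on these positions. Any estimator can be written as
$$f(S,S\cap D(p_1),\dots,S\cap D(p_k)).$$
Each $S\cap D(p_i)$ is empty or is a connected set containing $p_i$. A connected set of $j$ nodes containing $p_i$ is the range of a walk of length $2(j-1)$ from $p_i$. So there are at most $\Delta^{2h}$ possibilities with fewer than $h$ nodes.

For fixed sets $A_1,\dots,A_k$, the rule $f(S,A_1,\dots,A_k)$ is an estimator without protectors. It succeeds with probability at most $\pi(G,\emptyset,K)$. Summing over the possibilities gives
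$$\pi(G,\mathcal P,K)\le\Delta^{2hk}\pi(G,\emptyset,K)+\sum_{i=1}^kP(|D(p_i)|\ge h).$$
Averaging over the positions and applying Lemma 5 proves (3). If $G$ is vertex-transitive and the source is uniform, then $P(|D(p)|\ge h)$ does not depend on $p$, so no averaging is needed. ∎

## V. PROOF OF LEMMAS

### A. Proof of Lemma 3

**Construction.** Let $L=\lceil(\ln N)^2\rceil$, and let $J$ be the least power of two with $J\ge N(\ln N)^7/q$. Then $2\le J\le N$ for large $N$.

Join a new node $p^*$ to a fixed $x_0\in X$, and make $p^*$ the root of a new complete binary tree with $J$ leaves. Call this graph $F^-$. Choose a uniformly random sequence $s_1,\dots,s_J$ of distinct nodes of $X$. Join $s_j$ to the $j$-th leaf by a new path with $L$ edges, called a *wire*.

This adds at most $J(L+1)\le3N(\ln N)^9/q$ nodes and satisfies the degree bounds. Fix a source in $U$. Below, *negligible* means of probability $\exp\{-\Omega((\ln N)^2)\}$.

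**The wires are not shortcuts.** In $F^-$, each node $x$ of $F$ is infected at time $\tau_x$, and the $j$-th leaf is protected at some time $\sigma_j$. These times do not depend on $(s_j)$. Let $\mathcal E$ be the event that all $\tau_x$, $x\in X$, and all $\sigma_j$ lie within $L/16$ of $\tau_{x_0}$. Each difference is at most the weight of a fixed path with $O(\ln N)$ edges. By (1), the complement of $\mathcal E$ is negligible.

Also by (1), outside a negligible event every wire has weight greater than $L/8$. On $\mathcal E$, this exceeds the time difference between its endpoints, so no geodesic traverses a whole wire. The times and states in $F^-$ are then unchanged. On wire $j$, the original information enters from one end at time $\tau_{s_j}$, and the anti-information enters from the other at time $\sigma_j$.

**Reading one wire.** Let $Z_j$ be the number of protected inner nodes minus the number of infected inner nodes in the race on wire $j$ with these entry times. This defines $Z_j$ for all delays. Outside the negligible events above, it can be read from the final snapshot.

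Condition on $(s_j)$ and on delays in $F^-$ that satisfy $\mathcal E$. The $Z_j$ are then independent and lie in $[-L,L]$.

Suppose that $t=\tau_{s_j}-\sigma_j\ge0$. During its head start, the anti-information takes $\min\{\Pi,L-1\}$ inner nodes, where $\Pi$ is Poisson with mean $t\le L/8$. Afterwards, by memorylessness, each successive node goes to either side with probability $1/2$. Thus $EZ_j=E\min\{\Pi,L-1\}$, and
$$0\le t-EZ_j\le E[\Pi;\Pi\ge L]=tP(\Pi\ge L-1)\le L(e/8)^L.$$
The case $t<0$ is symmetric. In both cases,
$$|EZ_j-(\tau_{s_j}-\sigma_j)|\le L(e/8)^L.\tag{11}$$

**Averaging.** Put $I_Q=\{j:s_j\in Q\}$ and $\sigma=J^{-1}\sum_j\sigma_j$. Let $\hat\tau(Q)$ be the average of the observed $Z_j$ over $I_Q$, or zero if $I_Q$ is empty.

We use the bounds of Chernoff and Hoeffding, which also hold for sampling without replacement [17]. The size of $I_Q$ is hypergeometric with mean at least $(\ln N)^7$. Hence $|I_Q|\ge(\ln N)^7/2$ outside a negligible event.

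Condition on the delays in $F^-$, satisfying $\mathcal E$, and on $|I_Q|=k\ge(\ln N)^7/2$. By symmetry, $I_Q$ is a uniform $k$-subset of $\{1,\dots,J\}$, and $\{s_j:j\in I_Q\}$ is a uniform $k$-subset of $Q$. Consider the three errors
$$\frac1k\sum_{j\in I_Q}\tau_{s_j}-\bar\tau(Q),\qquad\frac1k\sum_{j\in I_Q}\sigma_j-\sigma,\qquad\frac1k\sum_{j\in I_Q}(Z_j-EZ_j),$$
where $EZ_j$ is the conditional mean in (11). Each exceeds $\frac14(\ln N)^{-1/2}$ in absolute value with probability at most
$$2\exp\{-k/(32L^2\ln N)\},$$
which is negligible. Together with (11) and a union bound over $\mathcal Q$, this proves (4) outside a negligible event.

The sum of the failure probabilities over all sources in $U$, averaged over $(s_j)$, is therefore at most $1/N$. Some fixed sequence $(s_j)$ attains this bound, and it works for every source in $U$. ∎

### B. Proof of Lemma 4

Put $\kappa=1/(2e\Delta)$, $k=\lceil(2/\kappa+2)r\rceil$ and $c_1=4\ln(2\Delta)$. Choose $C_*\ge3$ so that $C_*r\ge c_1k/\kappa$ for all $r\ge1$.

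By (2), except with probability $2^{1-r}$, every path from $v$ with $j\ge r$ edges has weight greater than $\kappa j$. By (1), except with probability $\Delta^{k+1}2^ke^{-c_1k/2}\le2^{-k}$, every $x\in B(v,k)$ has $\tau_x\le c_1k$. Assume that both events hold. Then geodesics to nodes of $B(v,k)$ have fewer than $\rho$ edges, so they stay in $B(v,\rho)$.

If $\mathcal T_u$ is not contained in $B(v,k)$, all its leaves are at distance more than $k-2r\ge2r/\kappa$ from $v$. Their times exceed $2r$, so $A(u)\ge r$.

Otherwise, all edges of $\mathcal T_u$ are bridges of $B(v,\rho)$. Deleting them leaves components that each contain exactly one node of $\mathcal T_u$. Let $z$ be that node in the component of $v$. The geodesic to any node of $\mathcal T_u$ passes through $z$ and then follows $\mathcal T_u$.

Take a uniform leaf $x$, and an edge $e$ at depth $i(e)$. If $e$ is not on the tree path $[u,z]$, it lies on $[z,x]$ with probability $1/n_{i(e)}$. If it is on $[u,z]$, that probability is $1-1/n_{i(e)}$. Hence
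$$A(u)=\tau_z+\xi_u+\sum_{e\in[u,z]}\Big(1-\frac2{n_{i(e)}}\Big)w_e\ \ge\ \tau_z+\xi_u+\frac{\tau_u-\tau_z}3\ \ge\ \xi_u+\frac{\tau_u}3.$$
For $u=v$ we have $z=v$, and the equality gives $A(v)=\xi_v$. ∎

### C. Proof of Lemma 5

Fix the source $v$. A *configuration* assigns a time and a neighboring parent to every $x\ne v$, with $\tau_v=0$. It is *admissible* if every such node is later than its parent. The parents then form a spanning tree rooted at $v$.

**Proposition 1:** With respect to Lebesgue measure on times and counting measure on parents, the configuration of the diffusion has density
$$\exp\Big\{-\sum_{xy\in E}|\tau_x-\tau_y|\Big\}\tag{12}$$
on admissible configurations.

*Proof.* Fix a spanning tree rooted at $v$. The map from its delays to the times has Jacobian of absolute value one, and these delays contribute the factors of (12) for tree edges. Up to a null event, the tree is the infection tree exactly when every other edge satisfies $w_{xy}>|\tau_x-\tau_y|$. These independent events contribute the remaining factors. ∎

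**Cells.** Choose a maximal set of centers at pairwise distance greater than $4R$. Their balls of radius $2R$ are disjoint, so at most $\eta n/R$ of these balls have at least $R/\eta$ nodes.

For any other center $c$, every $x\in B(c,R)$ has $|B(x,R)|<R/\eta$. Thickness implies $n>R$, so $B(c,R)$ has at least $R$ nodes. There are thus at most $\eta n/R$ such centers, and at most $2\eta n/R$ centers in total.

Assign each node to its nearest center, breaking ties by a fixed order of the centers. A shortest path from a node to its center stays in the resulting *cell*. Hence each cell has at most $s=\Delta^{4R+1}$ nodes, and any two of them are joined inside the cell by a path with at most $8R$ edges. Fix one such path for each pair.

Put $\delta=1/(\Delta s^3)$. Call a cell *regular* if the following hold.

1. Any two of its nodes satisfy $|\tau_x-\tau_y|\le C_1R$.
2. Any two distinct nodes in it satisfy $|\tau_x-\tau_y|>\delta$.
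3. Every path that starts in it and has $C_2R$ edges has weight greater than $C_1R$.

Choose first $C_1$ and then $C_2$ as large integers depending on $\Delta$. By (1) and union bounds, conditions 1 and 3 each fail with probability at most $1/s$. Once one of two nodes is reached, the other is reached at rate at most $\Delta$. So condition 2 fails with probability at most $s^2\Delta\delta=1/s$. The expected number of nodes in irregular cells is therefore at most three times the number of cells, and hence at most $6\eta n$.

**Gates.** We may assume $h\ge2s$, since otherwise the lemma is trivial for large $C$. Call $x$ *heavy* if $|D(x)|\ge h$.

For a node $z$ of a cell $\mathcal C$, let $D_{\mathcal C}(z)$ be the set of nodes whose closest ancestor in $\mathcal C$ is $z$, where each node counts as its own ancestor. This set is determined by the parents of the nodes outside $\mathcal C$. Call $z$ a *gate* if $|D_{\mathcal C}(z)|\ge h/s$.

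For $x\in\mathcal C$, the sets $D_{\mathcal C}(z)$, $z\in\mathcal C\cap D(x)$, partition $D(x)$. So every heavy node of $\mathcal C$ is an ancestor of a gate.

Suppose that a regular cell has at most one gate. All its heavy nodes lie on the tree path from the earliest of them to the gate. By conditions 1 and 3, this path has at most $C_2R$ nodes. Such cells therefore contain at most $2C_2\eta n$ heavy nodes in total.

**Two gates.** Put $h'=h/(2s\Delta)$. Call a node a *fork* if two of its children each have at least $h'$ descendants. The nodes with at least $h'$ descendants form a rooted subtree, whose leaves have disjoint descendant sets. The forks are its branch points, so there are at most $n/h'$ forks. We claim that
$$P(\mathcal C\text{ is regular and has at least two gates})\le e^{C_3R^2}P(\mathcal C\text{ contains a fork}),\tag{13}$$
where $C_3=C_3(\Delta)$.

Fix distinct $x,y\in\mathcal C$, the chosen path $\gamma$ between them, and a node $z\in\gamma$. Let $\mathcal A$ be the event that conditions 1 and 2 hold, that $x$ and $y$ are gates, and that $z$ is the earliest node of $\gamma$. Put $W=\gamma\setminus\{z\}$ and $k=|W|\le8R$. We may assume $v\notin W$, since otherwise $\mathcal A$ is empty.

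Condition on the times and parents of all nodes outside $W$, taking values compatible with $\mathcal A$. These values already determine that $x$ and $y$ are gates. On $\mathcal A$, the times in $W$ lie in $(\tau_z+\delta,\tau_z+C_1R]$. So the completions that belong to $\mathcal A$ have Lebesgue-times-counting measure at most $(\Delta C_1R)^k$.

Let $\mathcal A'$ be the following set of completions. Each node of $W$ takes as its parent the next node of $\gamma$ toward $z$. The times in $W$ lie in $(\tau_z,\tau_z+\delta)$ and increase away from $z$. This set has measure at least $\delta^k/k!$. Its members are admissible, because compatibility with $\mathcal A$ forces every outside node with a parent in $W$ to be later than $\tau_z+\delta$.

On $\mathcal A'$, the node $z$ is a fork. If $z\notin\{x,y\}$, its two neighbors on $\gamma$ are children whose descendants include $D_{\mathcal C}(x)$ and $D_{\mathcal C}(y)$, respectively. If $z=x$, its neighbor on $\gamma$ is a child whose descendants include $D_{\mathcal C}(y)$. In addition, some child of $x$ outside $\mathcal C$ has at least $(h/s-1)/\Delta\ge h'$ descendants. The case $z=y$ is symmetric.

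Between a completion in $\mathcal A$ and one in $\mathcal A'$, each of the $k$ times changes by at most $C_1R$. The exponent in (12) thus changes by at most $\Delta kC_1R$. The ratio of the conditional probability of $\mathcal A$ to that of $\mathcal A'$ is therefore at most
$$(\Delta C_1R)^k\,k!\,\delta^{-k}e^{\Delta kC_1R}=e^{O(R^2)}.$$
Integrating, and summing over at most $s^3$ triples $(x,y,z)$, proves (13).

By (13), the expected number of nodes in regular cells with at least two gates is at most $se^{C_3R^2}n/h'$. Adding the three contributions gives
$$E\,\#\{x:|D(x)|\ge h\}\le(6+2C_2)\eta n+2\Delta s^2e^{C_3R^2}\,n/h,$$
which proves the lemma. ∎

## VI. EXAMPLES AND PROTECTOR SELECTION

**Random regular graphs.** For fixed $d\ge3$, a random $d$-regular graph has diameter $O(\ln n)$ with high probability [18]. In the configuration model, a given ball of radius $\lfloor\frac15\log_{d-1}n\rfloor$ fails to be a tree with probability $O(n^{-3/5})$. Hence Theorem 1 applies with high probability, and $n^{1-c}$ relays suffice for some $c>0$.

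The extended graphs are thick, since all but $o(n)$ of their balls of any fixed radius $R$ have at least $2^R$ nodes. So Theorems 1 and 3 apply to the same networks. For the final snapshot, one position of the protector gives $\pi_d-o(1)$, while all but $o(n)$ positions give $o(1)$.

**Tori.** Tori of fixed dimension at least two and growing side length are thick and vertex-transitive. With a uniform source, no choice of boundedly many protector positions gives a constant detection probability from the final snapshot. This is consistent with the torus simulations of [1], which use earlier snapshots and sources at a restricted distance from the protector.

**Cycles.** On a cycle, a constant fraction of the nodes have linearly many descendants. Lemma 5 therefore needs some growth assumption.

## VII. CONCLUSION

On the tree-like regular hosts of Theorem 1, one passive protector and $o(n)$ relays preserve the optimal detection probability $\pi_d$ after saturation. On arbitrary connected bounded-degree hosts, one protector and linearly many relays give any fixed success probability below one for every host source. On thick bounded-degree networks, a randomly placed protector cannot raise a vanishing detection probability to a constant. We have not determined the least number of relays needed in Theorem 1, or whether the qualitative conclusion of Theorem 3 holds without thickness.
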